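\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{times}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{rmrk}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\F{\mathbb{F}}
\newcommand\Fbar{\overline{\mathbb{F}}}
\DeclareMathOperator\rk{rk}
\DeclareMathOperator\GL{GL}
\DeclareMathOperator\Sym{Sym}
\begin{document}

\title[Undecidability for entropic and almost multilinear matroids]{A short proof of undecidability for entropic and almost multilinear matroids}
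\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\"uhne and Yashfe proved that no algorithm decides whether a finite matroid is entropic, and that none decides whether it is almost multilinear. This article derives both theorems from one short construction. To a finite presentation of a group $G$ and a word $w$ we attach a matroid of rank three, read off from a subdivided presentation complex with one triangle removed. This matroid is entropic if and only if $w$ is nontrivial in some finite quotient of $G$. When $G$ is sofic, the matroid is almost multilinear over a given field if and only if $w$ is nontrivial in $G$. Undecidability then follows from theorems of Slobodskoi and Kharlampovich, in the second case over every fixed field. The scrambling and augmentation of group presentations in the original proof are replaced by the choice of a generic scalar at each vertex of the complex.
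\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Main results}
The rank function of a linear matroid records the dimensions spanned by sets of vectors. One obtains larger classes of matroids by using random variables or subspaces in place of vectors. K\"uhne and Yashfe~\cite{KY} showed that membership in two such classes is undecidable. We give a shorter proof of their two theorems.

\subsubsection{Entropic matroids}

\begin{prob}\label{prob:entropic}
Recognition of \emph{entropic} matroids is the following task.
\begin{description}
\item[Instance] A finite matroid $(E,r)$.
\item[Question] Are there discrete random variables $\{X_x\}_{x\in E}$ and a real $\lambda>0$ whose joint entropies satisfy $H(X_A)=\lambda\, r(A)$ for every $A\subseteq E$?
\end{description}
\end{prob}

\begin{theorem}[K\"uhne--Yashfe]\label{thm:entropic}
No algorithm solves Problem~\ref{prob:entropic}, even for simple connected matroids of rank three.
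\end{theorem}

Connected entropic matroids describe the access structures of ideal secret sharing schemes~\cite{BD91,Mat99}. As explained in~\cite{KY}, the existence of such a scheme for a given access structure is therefore undecidable as well.

\subsubsection{Almost multilinear matroids}

\begin{prob}\label{prob:almost}
Recognition of \emph{almost multilinear} matroids over a field $\F$ is the following task.
\begin{description}
\item[Instance] A finite matroid $(E,r)$.
\item[Question] Can one find, for each $\varepsilon>0$, subspaces $\{W_x\}_{x\in E}$ of an $\F$-vector space and an integer $c\ge1$ with
\[
\Bigl|\,r(A)-\frac1c\dim\sum_{x\in A}W_x\Bigr|<\varepsilon\qquad\text{for every }A\subseteq E\,?
\]
\end{description}
\end{prob}

\begin{theorem}\label{thm:almost}
Let $\F$ be any field. No algorithm solves Problem~\ref{prob:almost} over $\F$, even for simple connected matroids of rank three.
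\end{theorem}

In~\cite{KY} the field is part of the instance, and the proof takes place in characteristic zero. Theorem~\ref{thm:almost} contains that result and also covers each field of positive characteristic.

\subsection{Conditional independence implications}
A \emph{CI statement} $(A\perp B\mid C)$ says that $X_A$ and $X_B$ are independent conditionally on $X_C$. As in~\cite{KY}, the three subsets of the finite index set may overlap. Our proof also yields the following theorem of Li~\cite{Li23} and, independently, of K\"uhne and Yashfe.

\begin{coro}\label{cor:cii}
No algorithm decides whether a given finite list of CI statements implies a further given one for all families of discrete random variables.
\end{coro}

\subsection{Related work}
The closest work is~\cite{KY}, which builds on the undecidability of multilinear representability~\cite{KY22}. We know of no other proof of its two main theorems. Li's argument~\cite{Li23} treats conditional independence and network coding, rather than the recognition of matroids. The later undecidability theorems for almost entropic matroids~\cite{Yas25} and algebraic matroids~\cite{BY26} are not reproved here.

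We use no result of~\cite{KY}, but we keep several of its ideas. One is the overall plan of encoding word problems for finite and sofic groups in rank three matroids modeled on Dowling geometries~\cite{Dow73}. Another is the way permutations are extracted from random variables, which we adapt in Section~\ref{sec:prob}. A third is the observation that the commutator of a generic matrix with a fixed-point-free permutation matrix has no nonzero fixed vector.

Our matroid has a close precursor in the work of DeVos, Funk and Pivotto on excluded minors~\cite[Section~3]{DFP14}. They take a vertex-colored plane graph whose short cycles all bound faces, identify the vertices of each color, and declare the boundaries of all faces but one to be balanced. They also label minors of the result using generic group elements attached to the vertices. We apply these two devices to presentation complexes and matrix labels. Complexes with a distinguished face also occur in tiling proofs of incidence theorems~\cite{RG06,FP23,PS25}, which Izosimov~\cite{Izo26} studies over division rings by means of flat connections.

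\subsection{Methods and structure of the article}
Suppose the points of a matroid on the three sides of a triangle are represented by invertible matrices, and collinearity of three points on different sides means that their matrices multiply to the identity. Group relations supply the required collinearities. The difficulty lies in the remaining pairs and triples: for each of them a certain difference of matrices has to be invertible, and not merely nonzero. In~\cite{KY} this is arranged by two rewritings of the presentation, called scrambling and augmentation, which are verified by a long case analysis. The almost multilinear case uses a separate construction and an amplification theorem for torsion-free groups.

We take the points to be the edges of a simplicial complex in which every $3$-cycle bounds a triangle. Multiplying the matrix on each edge $uv$ by $\mu_v/\mu_u$, for generic scalars $\mu_v$, leaves the product around each triangle unchanged and makes all the other relevant differences invertible (Lemma~\ref{lem:rescale}). A single missing triangle then carries the word problem. This gives one matroid for each word, where~\cite{KY} uses a finite family, and the same matroid serves for both theorems. Apart from standard facts, the only inputs are the two undecidability theorems for groups stated in Section~\ref{sec:word}.

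The remaining sections have the following contents.
\begin{enumerate}[(a)]
\item Section~\ref{sec:prelim} collects notation and elementary facts.
\item Section~\ref{sec:complex} constructs the complex and the matroid.
\item Section~\ref{sec:prob} turns random variables into a finite quotient, and Section~\ref{sec:multilinear} turns a finite quotient into a multilinear representation.
\item Section~\ref{sec:undecidable} deduces Theorem~\ref{thm:entropic} and Corollary~\ref{cor:cii}.
\item Section~\ref{sec:almost} proves Theorem~\ref{thm:almost}.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Matroids and polymatroids}
Our matroid terminology is that of~\cite{Oxl11}. A \emph{polymatroid} on a finite set $E$ is a monotone submodular real function on the subsets of $E$ that vanishes on the empty set.

\begin{lemm}\label{lem:small}
Let $(E,r)$ be a matroid of rank three, and let $h$ be a polymatroid on $E$ with $h(E)\le3$. If $h$ and $r$ agree on all sets of at most three elements, then $h=r$.
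\end{lemm}
\begin{proof}
Let $A\subseteq E$, and let $B$ be a maximal independent subset of $A$. If $|B|=3$, then $3=h(B)\le h(A)\le h(E)\le3$. Otherwise $h(B\cup\{x\})=r(B\cup\{x\})=h(B)$ for every $x\in A$, and submodularity gives $h(A)=h(B)=r(A)$.
\end{proof}

\subsection{Matroid representations}
For subspaces $\{W_x\}_{x\in E}$ of a finite-dimensional vector space, write $W_A=\sum_{x\in A}W_x$. The \emph{dimension function} $A\mapsto\dim W_A$ is a polymatroid. A matroid $(E,r)$ is \emph{multilinear over $\F$} if $c\cdot r$ is a dimension function over $\F$ for some integer $c\ge1$. We write $\Fbar$ for an algebraic closure of $\F$. The next two facts are standard.

\begin{lemm}\label{lem:fields}
\leavevmode
\begin{enumerate}[(a)]
\item If $d$ is a dimension function over $\Fbar$, then $\ell\cdot d$ is a dimension function over $\F$ for some integer $\ell\ge1$.
\item A matroid that is multilinear over a finite field is entropic.
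\end{enumerate}
\end{lemm}
\begin{proof}
(a) Choose coordinates and a basis of each subspace. The entries of these vectors lie in an extension $\F'$ of $\F$ of finite degree $\ell$. The $\F'$-spans of the bases still have dimension function $d$, and viewing them as $\F$-spaces multiplies all dimensions by $\ell$.

(b) Choose a linear functional on the ambient space uniformly at random, and let $X_x$ be its restriction to $W_x$. Knowing $X_A$ is equivalent to knowing the restriction to $W_A$, which is uniformly distributed on $W_A^*$. Hence $H(X_A)=\dim W_A\cdot\log|\F|$.
\end{proof}

\subsection{Ranks of matrices}
Vectors are rows, and both matrices and permutations act on the right. For $B\in\GL_n(\F)$ put $\|B\|=\rk(I-B)$. Then
\begin{equation}\label{eq:norm}
\|B^{-1}\|=\|B\|,\qquad \|CBC^{-1}\|=\|B\|,\qquad \|BC\|\le\|B\|+\|C\|,
\end{equation}
where the inequality comes from $I-BC=(I-B)+B(I-C)$.

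\begin{lemm}\label{lem:commutator}
Let $Q$ be the matrix of a permutation $\pi\in\Sym(n)$ with exactly $f$ fixed points. Let $D$ be a diagonal matrix with distinct nonzero diagonal entries $\delta_1,\dots,\delta_n$. Then $\|DQD^{-1}Q^{-1}\|=n-f$.
\end{lemm}
\begin{proof}
The commutator is diagonal with entries $\delta_i/\delta_{i\pi}$, and such an entry equals $1$ exactly when $i\pi=i$.
\end{proof}

\subsection{Word problems for finite and sofic groups}\label{sec:word}

\begin{theorem}[Slobodskoi~\cite{Slo81}; see also {\cite[Section~2]{BW15}}]\label{thm:slobodskoi}
There is no algorithm that, given a finite presentation of a group $G$ and a word $w$ in its generators, decides whether $w$ is nontrivial in some finite quotient of $G$.
\end{theorem}

\begin{theorem}[Kharlampovich~\cite{Kha81}]\label{thm:kharlampovich}
Some finitely presented solvable group has an undecidable word problem.
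\end{theorem}

For positive integers $n_1,n_2,\dots$, the symbol $o(n_k)$ denotes a quantity whose ratio to $n_k$ tends to $0$ as $k\to\infty$. The $n_k$ need not tend to infinity.

\begin{defn}\label{def:sofic}
A countable group $G$ is \emph{sofic} if there are maps $\theta_k\colon G\to\Sym(n_k)$ such that
\begin{enumerate}[(a)]
\item for all $a,b\in G$, the permutations $\theta_k(a)\theta_k(b)$ and $\theta_k(ab)$ differ at $o(n_k)$ points;
\item for all $a\ne1$, the permutation $\theta_k(a)$ has $o(n_k)$ fixed points.
\end{enumerate}
\end{defn}

Solvable groups are amenable, and amenable groups are sofic; see~\cite{Pes08}. So the group in Theorem~\ref{thm:kharlampovich} is sofic.

\section{Presentation complexes and their matroids}\label{sec:complex}

From now on, fix a finite presentation $G=\langle S\mid R\rangle$ and a word $w$ in $S\cup S^{-1}$. We may assume that $w$ and all relators are nonempty words. Let $t$ be a new letter, and let $z$ be the word $twt^{-1}w^{-1}$.

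\subsection{The complex}

\begin{construction}\label{con:complex}
Let $Y$ be the presentation complex of $G*\langle t\rangle=\langle S,t\mid R\rangle$. It has one vertex, a loop for each generator, and a polygon attached along each relator. Attach one more convex polygon $\Delta$ along $z$, and let $K$ be the second barycentric subdivision of the result. Fix a triangle $\tau$ of $K$ that lies in $\Delta$, and let $K^\circ$ be $K$ without the interior of $\tau$.
\end{construction}

The first subdivision halves every loop and cones every polygon from its center. This gives a regular cell complex: each of its triangles has three distinct vertices, namely the original vertex, a midpoint and a center. Thus $K$ is the connected simplicial complex whose vertices are the cells of the first subdivision and whose simplices are the chains of such cells under inclusion. Give a vertex of $K$ the \emph{color} $i\in\{1,2,3\}$ if it is a cell of dimension $i-1$. We use three properties.
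\begin{enumerate}[label=(K\arabic*)]
\item\label{K1} Adjacent vertices of $K$ have different colors.
\item\label{K2} Any three pairwise adjacent vertices span a triangle of $K$.
\item\label{K3} There is an isomorphism $\pi_1(K^\circ)\cong G*\langle t\rangle$ under which the boundary of $\tau$ represents the conjugacy class of $z$ or $z^{-1}$.
\end{enumerate}
The first holds because distinct comparable cells have different dimensions, and the second because pairwise comparable cells form a chain. For the third, project radially in $\Delta$ from an interior point of $\tau$. This deformation retracts $K^\circ$ onto $Y$ and carries the boundary of $\tau$ once around the boundary of $\Delta$.

A \emph{transversal} is a set of three edges of $K$ of the form
\begin{equation}\label{eq:transversal}
T=\{u_1v_2,\ u_2v_3,\ u_3v_1\},\qquad\text{where $u_i$ and $v_i$ have color $i$.}
\end{equation}
We identify each triangle of $K$ with its set of edges. By \ref{K1} and \ref{K2}, \emph{the triangles of $K$ are exactly the transversals with $u_i=v_i$ for all $i$.}

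\subsection{Labelings}

\begin{defn}
Let $\Gamma$ be a group. A \emph{$\Gamma$-labeling} $g$ assigns an element $g_{uv}\in\Gamma$ to each oriented edge $uv$ of $K$, subject to $g_{vu}=g_{uv}^{-1}$. For a transversal $T$ as in~\eqref{eq:transversal}, put
\[
g(T)=g_{u_1v_2}\,g_{u_2v_3}\,g_{u_3v_1}.
\]
The labeling is \emph{admissible} if $g(\sigma)=1$ for every triangle $\sigma\ne\tau$.
\end{defn}

The following is the usual description of the fundamental group by edge paths.

\begin{lemm}\label{lem:labelings}
Let $\Gamma$ be a group.
\begin{enumerate}[(a)]
\item For every homomorphism $\varphi\colon G*\langle t\rangle\to\Gamma$ there is an admissible $\Gamma$-labeling $g$ such that $g(\tau)$ is conjugate to $\varphi(z)^{\pm1}$.
\item If some admissible $\Gamma$-labeling $g$ has $g(\tau)\ne1$, then some homomorphism $G\to\Gamma$ sends $w$ to a nontrivial element.
\end{enumerate}
\end{lemm}
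\begin{proof}
Identify $G*\langle t\rangle$ with $\pi_1(K^\circ)$ by \ref{K3}.

(a) Choose an edge path $p_v$ from the base vertex to each vertex $v$. Let $g_{uv}$ be the image under $\varphi$ of the loop $p_u\cdot uv\cdot p_v^{-1}$. For a triangle $\sigma$ whose vertex of color $1$ is $v$, the element $g(\sigma)$ is the image of $p_v\cdot\partial\sigma\cdot p_v^{-1}$. This loop is contractible in $K^\circ$ if $\sigma\ne\tau$, and is conjugate to $z^{\pm1}$ if $\sigma=\tau$.

(b) Multiplying labels along closed edge paths gives a homomorphism from the fundamental group of the $1$-skeleton to $\Gamma$. It kills the boundaries of the triangles of $K^\circ$, so it descends to $\varphi\colon\pi_1(K^\circ)\to\Gamma$; see~\cite[Proposition~1.26]{Hat02}. By \ref{K3}, $\varphi(z)^{\pm1}$ is conjugate to $g(\tau)\ne1$. Since $z=twt^{-1}w^{-1}$, it follows that $\varphi(w)\ne1$. Now restrict $\varphi$ to $G$.
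\end{proof}

\subsection{The matroid}

\begin{defn}\label{def:matroid}
Let $E$ consist of the edges of $K$ and three further elements $b_1,b_2,b_3$. For distinct colors $i,j$, the \emph{side} $L_{ij}$ consists of $b_i$, $b_j$ and all edges whose ends have colors $i$ and $j$. The \emph{lines} are the three sides and all triangles of $K$ other than $\tau$. Define $M=(E,r)$ by
\[
r(A)=\begin{cases}\min(|A|,2)&\text{if $A$ is contained in a line,}\\ \min(|A|,3)&\text{otherwise.}\end{cases}
\]
\end{defn}

Two sides share one element $b_i$, a side and a triangle share one edge, and two triangles share at most one edge. So distinct lines meet in at most one element, which makes $M$ a simple matroid~\cite[Proposition~1.5.6]{Oxl11}. It has rank three, with basis $\{b_1,b_2,b_3\}$. It is connected, because every side contains an edge and every edge $e\in L_{ij}$ gives a circuit $\{b_i,b_j,e\}$. The triangle $\tau$ is a basis, and all other triangles are circuits. The complex $K$, and hence $M$, is computable from $S$, $R$ and $w$.

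\section{Probability space representations}\label{sec:prob}

Only independence and functional dependence matter in this section. We use the following notion from~\cite{KY}, with a weaker nontriviality condition.

\begin{defn}\label{def:prob}
A \emph{probability space representation} of $M$ is a family $\{X_x\}_{x\in E}$ of discrete random variables such that
\begin{enumerate}[(a)]
\item the variables indexed by any independent set are mutually independent;
\item for each circuit $C$ and each $x\in C$, the variable $X_x$ is almost surely a function of $X_{C\setminus\{x\}}$;
\item some $X_x$ is not almost surely constant.
\end{enumerate}
\end{defn}

Variables with $H(X_A)=\lambda\,r(A)$ for all $A$ form such a representation. Indeed, finite entropies add only for independent variables, and vanishing conditional entropy means functional dependence.

The next proof adapts~\cite[Section~4]{KY}. The uniformity in its second step goes back to Mat\'u\v{s}~\cite{Mat94}.

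\begin{theorem}\label{thm:prob_to_group}
If $M$ has a probability space representation, then $w$ is nontrivial in some finite quotient of $G$.
\end{theorem}
\begin{proof}
Take as probability space the support $\Omega$ of the joint distribution. Then the functional dependences hold at every point, and independent variables attain every combination of their values. Write $X_i$ for $X_{b_i}$ and $\Omega_i$ for its set of values.

\emph{Step 1: values of edge variables give bijections.}
Let $e=uv$ be an edge, where $u$ has color $i$ and $v$ has color $j$. Since $\{b_i,b_j,e\}$ is a circuit, any two of $X_i,X_j,X_e$ are independent and determine the third. For a value $a$ of $X_e$, put
\[
\Phi_{uv}(a)=\{(X_i(\omega),X_j(\omega)) : \omega\in\Omega,\ X_e(\omega)=a\}.
\]
Each element of $\Omega_i$ is the first coordinate of exactly one pair in this set, because $X_i$ and $X_e$ are independent and determine $X_j$. The same holds for second coordinates, so $\Phi_{uv}(a)$ is the graph of a bijection $\Omega_i\to\Omega_j$. As $a$ varies, these graphs partition $\Omega_i\times\Omega_j$, because $X_i$ and $X_j$ are independent and determine $X_e$.

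\emph{Step 2: the sets $\Omega_i$ are finite.}
Any pair $(\alpha,\beta)\in\Omega_i\times\Omega_j$ lies in some $\Phi_{uv}(a)$. The events $\{X_i=\alpha,\,X_e=a\}$ and $\{X_j=\beta,\,X_e=a\}$ then coincide, and independence gives $P(X_i=\alpha)=P(X_j=\beta)$. So all values of $X_1,X_2,X_3$ have the same positive probability, and we may identify each $\Omega_i$ with $\{1,\dots,n\}$ for one integer $n$. By Step~1 every $X_e$ also takes exactly $n$ values. Since some variable is not constant, $n\ge2$.

\emph{Step 3: each sample point gives an admissible labeling.}
For $\omega\in\Omega$ and an edge $e=uv$, let $g^\omega_{uv}\in\Sym(n)$ be the permutation with graph $\Phi_{uv}(X_e(\omega))$. This defines a labeling $g^\omega$. The label $g^\omega_{uv}$ sends $X_i(\omega)$ to $X_j(\omega)$, so $g^\omega(\sigma)$ fixes $X_1(\omega)$ for every triangle $\sigma$.

Let $\sigma\ne\tau$ be a triangle with edges $e\in L_{12}$, $e'\in L_{23}$ and $e''\in L_{31}$, and let $\alpha\in\Omega_1$. The set $\{b_1,e,e'\}$ is independent. So there is a point $\omega'$ with $X_1(\omega')=\alpha$ at which $X_e$ and $X_{e'}$ take the same values as at $\omega$. Since $\sigma$ is a circuit, $X_{e''}$ does too. Therefore $g^\omega(\sigma)=g^{\omega'}(\sigma)$, and this permutation fixes $\alpha$. As $\alpha$ was arbitrary, $g^\omega(\sigma)=1$.

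\emph{Step 4: one of these labelings is nontrivial on $\tau$.}
The three edge variables of $\tau$ are independent, and each takes $n\ge2$ values. Choose $\omega,\omega'$ at which exactly one of them differs. By Step~1, the labelings $g^\omega$ and $g^{\omega'}$ differ on exactly one edge of $\tau$, so $g^\omega(\tau)\ne g^{\omega'}(\tau)$. At least one of these two permutations is nontrivial, and Lemma~\ref{lem:labelings}(b) with $\Gamma=\Sym(n)$ finishes the proof.
\end{proof}

\section{Multilinear representations}\label{sec:multilinear}

\subsection{The subspaces of a labeling}
We use the standard block matrix representation of Dowling geometries; compare~\cite{BBPT14,KY}. Let $V=V_1\oplus V_2\oplus V_3$, where each $V_i$ is a copy of $\F^n$, and write $\xi^{(i)}$ for the copy of $\xi\in\F^n$ in $V_i$. Given any $\GL_n(\F)$-labeling $g$, put
\begin{equation}\label{eq:subspaces}
W_{b_i}=V_i,\qquad W_{uv}=\{\xi^{(i)}-(\xi g_{uv})^{(j)} : \xi\in\F^n\},
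\end{equation}
where $u$ has color $i$ and $v$ has color $j$. Note that $W_{uv}=W_{vu}$. Let $d_g$ be the dimension function of these subspaces. Then $d_g(E)=3n$.

\begin{lemm}\label{lem:transversal}
Every transversal $T$ satisfies $d_g(T)=2n+\|g(T)\|$.
\end{lemm}
\begin{proof}
Let $B_1,B_2,B_3$ be the three factors of $g(T)$, in order. Then $d_g(T)$ is the rank of
\[
\begin{pmatrix} I&-B_1&0\\ 0&I&-B_2\\ -B_3&0&I\end{pmatrix}.
\]
Add $B_1$ times the second block row and $B_1B_2$ times the third to the first. The first block row becomes $(I-B_1B_2B_3,\,0,\,0)$. Since the lower right $2n\times2n$ block is invertible, the formula follows.
\end{proof}

\subsection{Rescaling at the vertices}
The next lemma takes the place of group scrambling. It does not require the labeling to be admissible.

\begin{lemm}\label{lem:rescale}
Let $\F$ be infinite, and let $g$ be a $\GL_n(\F)$-labeling. There is a $\GL_n(\F)$-labeling $g'$ such that
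\begin{enumerate}[(a)]
\item $d_{g'}(\sigma)=2n+\|g(\sigma)\|$ for every triangle $\sigma$ of $K$, including $\tau$;
\item $d_{g'}(A)=n\cdot r(A)$ for every other $A\subseteq E$ with $|A|\le3$.
\end{enumerate}
\end{lemm}
\begin{proof}
Put $g'_{uv}=(\mu_v/\mu_u)\,g_{uv}$, with one scalar $\mu_v\in\F^\times$ for each vertex $v$. The scalars cancel around a triangle, so (a) follows from Lemma~\ref{lem:transversal}. We claim that the scalars can be chosen to make all of the following matrices invertible:
\begin{enumerate}[(i)]
\item for distinct edges $uv$ and $u'v'$, where $u,u'$ share a color and $v,v'$ share a color,
\[
I-g'_{uv}\,g'_{v'u'}=I-\frac{\mu_v\mu_{u'}}{\mu_u\mu_{v'}}\,g_{uv}\,g_{v'u'};
\]
\item for a transversal $T$ as in~\eqref{eq:transversal} that is not a triangle,
\[
I-g'(T)=I-\frac{\mu_{v_1}\mu_{v_2}\mu_{v_3}}{\mu_{u_1}\mu_{u_2}\mu_{u_3}}\,g(T).
\]
\end{enumerate}
Regard the $\mu_v$ as variables. Each of these matrices has the form $I-mB$, with $B$ a constant matrix and $m$ a Laurent monomial. The monomial is not constant: in (i) this would force $u=u'$ and $v=v'$, and in (ii) it would force $u_i=v_i$ for all $i$, making $T$ a triangle. Since $\det(I-mB)$ is a polynomial in $m$ with constant term $1$, it is a nonzero Laurent polynomial in the $\mu_v$. There are finitely many of these determinants and $\F$ is infinite, so the claim follows.

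For (b), consider a side $L_{ij}$, and let $k$ be the third color. The subspaces of any two distinct elements of $L_{ij}$ are complementary in $V_i\oplus V_j$. For two edges this is (i), and otherwise it follows from~\eqref{eq:subspaces}, as the labels are invertible. The subspace of any element outside $L_{ij}$ projects isomorphically onto $V_k$, so it is complementary to $V_i\oplus V_j$ in $V$.

These two facts give (b) for all sets of at most two elements and for all triples with two elements on a common side. Any other triple is a transversal, since each $b_i$ lies on two of the three sides. A transversal that is not a triangle has rank three in $M$, and it spans dimension $3n$ by (ii) and Lemma~\ref{lem:transversal}.
\end{proof}

\begin{theorem}\label{thm:group_to_multilinear}
If $w$ is nontrivial in some finite quotient of $G$, then $M$ is multilinear over every field $\F$.
\end{theorem}
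\begin{proof}
Let $n$ be the order of the quotient. The group $G$ acts on the quotient by right multiplication, and $w$ acts without fixed points. Define $\varphi\colon G*\langle t\rangle\to\GL_n(\Fbar)$ by sending each element of $G$ to its permutation matrix and $t$ to a diagonal matrix with distinct nonzero diagonal entries. Then $\|\varphi(z)\|=n$ by Lemma~\ref{lem:commutator}. By Lemma~\ref{lem:labelings}(a) and~\eqref{eq:norm}, there is an admissible labeling $g$ with $\|g(\tau)\|=n$.

Let $g'$ be given by Lemma~\ref{lem:rescale}. Then $d_{g'}(\tau)=3n$, and $d_{g'}(\sigma)=2n$ for all other triangles $\sigma$. So $d_{g'}/n$ agrees with $r$ on all sets of at most three elements, and hence everywhere by Lemma~\ref{lem:small}. Lemma~\ref{lem:fields}(a) transfers this representation from $\Fbar$ to $\F$.
\end{proof}

\section{Recognizing entropic matroids is undecidable}\label{sec:undecidable}

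\begin{theorem}\label{thm:equivalence}
For every finite presentation $G=\langle S\mid R\rangle$ and word $w$, with $M$ as in Definition~\ref{def:matroid}, the following are equivalent.
\begin{enumerate}[(i)]
\item The word $w$ is nontrivial in some finite quotient of $G$.
\item The matroid $M$ is multilinear over every field.
\item The matroid $M$ is entropic.
\item The matroid $M$ has a probability space representation.
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem~\ref{thm:group_to_multilinear} gives (i)$\Rightarrow$(ii), and Lemma~\ref{lem:fields}(b) gives (ii)$\Rightarrow$(iii). We noted (iii)$\Rightarrow$(iv) after Definition~\ref{def:prob}, and (iv)$\Rightarrow$(i) is Theorem~\ref{thm:prob_to_group}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropic}]
The matroid $M$ is simple, connected, of rank three, and computable from $S$, $R$ and $w$. An algorithm deciding (iii) would decide (i), contrary to Theorem~\ref{thm:slobodskoi}.
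\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cii}]
Following~\cite{KY}, list the statements $(x\perp A\setminus\{x\}\mid\emptyset)$ for all independent sets $A$ of $M$ and $x\in A$, and the statements $(x\perp x\mid C\setminus\{x\})$ for all circuits $C$ and $x\in C$. Together they express conditions (a) and (b) of Definition~\ref{def:prob}. The statement $(E\perp E\mid\emptyset)$ says that all variables are almost surely constant. So the list implies this statement exactly when (iv) fails, and Theorems~\ref{thm:equivalence} and~\ref{thm:slobodskoi} apply.
\end{proof}

\section{Almost multilinear matroids}\label{sec:almost}

We keep the matroid $M$ and apply Lemma~\ref{lem:labelings} to a group in which errors of small rank are ignored. This is a variant of the rank metric ultraproducts of~\cite{AP17}.

\subsection{Sequences of labelings}
Given a field $\F$ and positive integers $n_1,n_2,\dots$, put
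\[
\Gamma_\F=\Bigl(\prod_k\GL_{n_k}(\F)\Bigr)\Big/N,\qquad N=\{(B_k)_k : \|B_k\|=o(n_k)\}.
\]
By~\eqref{eq:norm}, $N$ is a normal subgroup. A sequence of $\GL_{n_k}(\F)$-labelings $g_k$ defines a $\Gamma_\F$-labeling. Every $\Gamma_\F$-labeling arises in this way: choose a representative for one orientation of each edge and use its inverse for the other. The $\Gamma_\F$-labeling is admissible exactly when $\|g_k(\sigma)\|=o(n_k)$ for all triangles $\sigma\ne\tau$. Both proofs below pass through the condition
\begin{equation}\label{eq:asymptotic}
\|g_k(\sigma)\|=o(n_k)\ \text{ for all triangles }\sigma\ne\tau,\qquad \|g_k(\tau)\|=n_k-o(n_k).
\end{equation}

\begin{theorem}\label{thm:sofic_to_almost}
If $G$ is sofic and $w\ne1$ in $G$, then $M$ is almost multilinear over every field $\F$.
\end{theorem}
\begin{proof}
Take maps $\theta_k$ as in Definition~\ref{def:sofic}. If two permutations differ at $m$ points, then the difference of their matrices has rank at most $m$. So the permutation matrices of the $\theta_k$ define a homomorphism $G\to\Gamma_{\Fbar}$. Extend it to a homomorphism $\varphi$ on $G*\langle t\rangle$ by sending $t$ to the class of a sequence of diagonal matrices with distinct nonzero diagonal entries.

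By Lemma~\ref{lem:commutator}, $\varphi(z)$ has a representative $(B_k)_k$ with $\|B_k\|=n_k-o(n_k)$. By~\eqref{eq:norm}, this property is preserved by inversion, conjugation and change of representative. Lemma~\ref{lem:labelings}(a) therefore provides $\GL_{n_k}(\Fbar)$-labelings $g_k$ that satisfy~\eqref{eq:asymptotic}.

Apply Lemma~\ref{lem:rescale} to each $g_k$. The polymatroids $h_k=d_{g'_k}/n_k$ take values in $[0,3]$, and they converge to $r$ on all sets of at most three elements. Every limit point of the sequence is a polymatroid, and so equals $r$ by Lemma~\ref{lem:small}. Hence $h_k\to r$. By Lemma~\ref{lem:fields}(a), each $h_k$ is a dimension function over $\F$ divided by a positive integer.
\end{proof}

\begin{theorem}\label{thm:almost_to_group}
If $M$ is almost multilinear over some field $\F$, then $w\ne1$ in $G$.
\end{theorem}
\begin{proof}
There are subspaces $W_x$ and integers $c\ge1$, depending on an index $k$ that we suppress, such that
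\begin{equation}\label{eq:approx}
\dim W_A=c\cdot r(A)+o(c)\qquad\text{for all }A\subseteq E.
\end{equation}
Call two sequences of subspaces \emph{close} if their intersection has codimension $o(c)$ in each. Replacing some $W_x$ by a close sequence preserves~\eqref{eq:approx}. We use finitely many such replacements to reach the form~\eqref{eq:subspaces}.

For $i=1,2,3$, let $V_i$ be a complement in $W_{b_i}$ of $W_{b_i}\cap\sum_{j<i}W_{b_j}$. These intersections have dimension $o(c)$ by~\eqref{eq:approx}, and the sum of the $V_i$ is direct. Shrink the $V_i$ to the smallest of their three dimensions. This common dimension is $n=c+o(c)$, which is positive after discarding finitely many $k$. Replace $W_{b_i}$ by $V_i$, and identify each $V_i$ with $\F^n$.

Now let $e=uv$ be an edge, where $u$ has color $i$ and $v$ has color $j$. Apply~\eqref{eq:approx} to the subsets of the circuit $\{b_i,b_j,e\}$. It shows that $U=W_e\cap(V_i\oplus V_j)$ has dimension $n+o(n)$, while $U\cap V_i$ and $U\cap V_j$ have dimension $o(n)$. Let $U'$ be a complement in $U$ of $(U\cap V_i)+(U\cap V_j)$. Then $U'$ has dimension $n+o(n)$ and meets both $V_i$ and $V_j$ trivially. Hence
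\[
U'=\{\xi^{(i)}-(\xi\psi)^{(j)} : \xi\in Z\}
\]
for a subspace $Z\subseteq\F^n$ and an injective linear map $\psi\colon Z\to\F^n$. Extend $\psi$ to a matrix $g_{uv}\in\GL_n(\F)$, and put $g_{vu}=g_{uv}^{-1}$. The subspace that~\eqref{eq:subspaces} assigns to this label has dimension $n$ and contains $U'$, so it is close to $W_e$. Replace $W_e$ by it.

After treating every edge, we have labelings $g_k$ with $d_{g_k}/n_k\to r$. By Lemma~\ref{lem:transversal} they satisfy~\eqref{eq:asymptotic}. They therefore define an admissible $\Gamma_\F$-labeling that is nontrivial on $\tau$, and Lemma~\ref{lem:labelings}(b) shows that $w\ne1$ in $G$.
\end{proof}

\subsection{Recognizing almost multilinear matroids is undecidable}

\begin{proof}[Proof of Theorem~\ref{thm:almost}]
Fix a finite presentation of the group $G$ of Theorem~\ref{thm:kharlampovich}. This group is sofic. By Theorems~\ref{thm:sofic_to_almost} and~\ref{thm:almost_to_group}, the matroid $M$ attached to a word $w$ is almost multilinear over $\F$ if and only if $w\ne1$ in $G$. An algorithm for Problem~\ref{prob:almost} would thus solve the word problem of $G$.
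\end{proof}

\begin{rmrk}
The proof of Theorem~\ref{thm:almost_to_group} is unchanged if the field depends on $k$. So the problem remains undecidable when the field is left unspecified, even if it may vary with $\varepsilon$.
\end{rmrk}

\end{document}
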